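# Local Anomaly Detection: A Short Proof of Consistency and Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Anomalies confined to a small region of space or time can be detected by pooling local nearest neighbor distances and ranking the result against nominal data. The main theorem of Saligrama and Zhao states that this rank converges to an ideal score, which yields false alarm control and asymptotic optimality. We give a short, self-contained proof. The obstacle is that the ranked statistics, their normalizers and the threshold all depend on the same training data. We remove it by counting the training samples that are ranked incorrectly. By symmetry, the mean of this count involves only one sample, so Markov's inequality suffices. The proof applies to the original algorithm, without sample splitting, over the whole range $k\to\infty$, $k/n\to0$.

## 1 Introduction

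Many anomalies affect only a small part of a data sample. A brief outage alters a few minutes of a day of network traffic, and an abandoned bag alters a small patch of a video. Saligrama and Zhao [1] proposed the local composite score (LCS) for such problems (see also [2]). It computes a $k$-nearest neighbor distance in each window, normalizes and pools these distances, and ranks the test sample among the training samples. Their main result [1, Theorem 4] is that this rank converges to an ideal score, and consequently that the sum version of the detector is asymptotically optimal. In this paper we give a simpler proof.

The argument in [1] quotes moment asymptotics [3, 4] for the nearest neighbor distance at a fixed point. The passage from a fixed point to a percentile and a rank of $n$ dependent distances is asserted rather than carried out. The closest detailed proofs we know treat a single window, and are due to Zhao and Saligrama [5] and to Root, Saligrama and Qian [6]. They split the sample, compute the mean of the rank by symmetry, and then prove that the rank concentrates. We borrow their use of symmetry but apply it to the ranking *error*. This makes concentration unnecessary.

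Our ingredients also have precedents elsewhere. Consistency of the nearest neighbor density estimate is due to Loftsgaarden and Quesenberry [7], and we reprove it by the standard comparison with a fixed ball [8, 9]. Angelopoulos, Barber and Bates [10, Sec. 5.4] pass from convergent scores to convergent quantiles on held-out data. Steinberger and Leeb [11] treat leave-one-out residuals through a covariance calculation. Comparing an exchangeable system with an independent one through a single member is familiar from propagation of chaos [12]. Our contribution is to observe that one such comparison, used twice, handles all of the dependence in LCS.

We recall the model in Sec. 2, the ideal scores in Sec. 3 and the algorithm in Sec. 4. The results are stated in Sec. 5 and the proofs are compared in Sec. 5.1. Proofs appear in the appendix. Secs. 7 and 8 contain the entire proof of the theorem of [1], and Secs. 9 and 10 are complements.

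## 2 Local Model

A nominal sample $X$ has density $f_0$ on $\mathbb R^D$. Each location $v$ in a finite set $V$ has a window $\omega_v$ of $m$ coordinates. This is the enlarged window $\omega_{v,\epsilon}$ of [1], and $m$ is the exponent written there as $s$. With $B(z,r)$ the closed Euclidean ball in $\mathbb R^m$, let

$$p_v(x)=\lim_{r\downarrow0}\frac{\mathbb P\big(X_{\omega_v}\in B(x_{\omega_v},r)\big)}{\operatorname{vol}B(x_{\omega_v},r)}.\tag{1}$$

We call $x$ *regular* if this limit exists and is finite for every $v$. By Lebesgue's differentiation theorem, the ball averages of a density converge to it almost everywhere. So almost every $x$ is regular, and $p_v$ is the marginal density of the window.

Fix $\psi\in(0,1)$. The limiting score involves the $\psi$-quantile of $p_v(X)$, so this quantile must be well defined.

**Definition 1.** We call $f_0$ *admissible* if for every $v$ there is $\xi_v\in(0,\infty)$ such that

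$$\mathbb P(p_v(X)\le a)<\psi<\mathbb P(p_v(X)\le b)\qquad\text{whenever }a<\xi_v<b.\tag{2}$$

**Relation to smoothness:** The theorem in [1] assumes the conditions of [5]: $f_0$ is supported on the unit cube, where its Hessian is bounded above and its value is at least some $\beta>0$. Each window marginal is then continuous and positive on $[0,1]^m$. By the intermediate value theorem, $p_v(X)$ gives positive probability to every open interval lying between two values of this marginal. Hence its quantiles are unique and $f_0$ is admissible.

Under these conditions every point is regular, with no need for Lebesgue's theorem. Equation 1 gives the marginal density in the interior of $[0,1]^m$ and zero outside the cube. At a boundary point with $j$ coordinates in $\{0,1\}$, it gives $2^{-j}$ times the marginal density.

## 3 Detection Problem and Ideal Scores

With the convention $1/0=\infty$, define

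$$\mathcal L_v(x)=\frac{\xi_v}{p_v(x)},\qquad G_{MAX}=\max_v\mathcal L_v,\qquad G_{SUM}=\sum_v\mathcal L_v .$$

For either statistic $G$, the ideal score of a test point $\eta$ is

$$R(\eta)=\mathbb P\big(G(X)\ge G(\eta)\big).$$

These statistics arise as follows. In [1] each window consists of a core and a surrounding annulus, and an anomaly at $v$ has density $f_v$. Under both $f_0$ and $f_v$, the core is independent of the exterior of the window given the annulus (the Markov assumption). The two laws agree off the core (the mask assumption). Therefore the conditional law of the exterior given the window is the same under both, and $f_v/f_0$ is the ratio of the window marginals.

The anomalous marginal is taken to be constant on the nominal support, and [1] calibrates this constant by the percentile $\xi_v$. This identifies $f_v/f_0$ with $\mathcal L_v$ up to a common factor. Under the uniform prior on locations, the anomalous density is then

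$$f_1=c\,G_{SUM}\,f_0,\qquad c>0.\tag{3}$$

Optimality refers to this alternative. For uniform anomalies on supports of volume $S_v$, Equation 3 holds when the prior is proportional to $\xi_vS_v$. That prior is uniform, for instance, when the windows are identically distributed.

A detector is a function $\pi$ with values in $[0,1]$. Its false alarm rate is $\int\pi f_0$ and its power is $\int\pi f_1$.

## 4 Scores based on Nearest Neighbors

The training samples $x^{(1)},\dots,x^{(n)}$ are independent with density $f_0$.

**Definition 2.** Let $d_v(z)$ be the distance from $z_{\omega_v}$ to its $k$-th nearest neighbor among $x^{(1)}_{\omega_v},\dots,x^{(n)}_{\omega_v}$. Let $\lambda_v$ be the $\lfloor n\psi\rfloor$-th largest of $d_v(x^{(1)}),\dots,d_v(x^{(n)})$.

Training samples may be counted as their own neighbors or not, and the proofs cover both conventions. The pooled statistics are

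$$G_{n,MAX}(z)=\max_v\Big(\frac{d_v(z)}{\lambda_v}\Big)^m,\qquad G_{n,SUM}(z)=\sum_v\Big(\frac{d_v(z)}{\lambda_v}\Big)^m .$$

For either choice, the LCS is

$$R_n(\eta)=\frac1n\sum_{i=1}^n\mathbb I_{\{G_n(x^{(i)})\ge G_n(\eta)\}},$$

and an anomaly is declared when $R_n(\eta)\le\alpha$. The MAX statistic in [1] omits the power $m$, which does not change the rank.

## 5 Theoretical Properties of the Scores

We first state the convergence result. Here $o_P(1)$ denotes a term that tends to zero in probability.

**Theorem 1.** *Let $f_0$ be admissible, let $\eta$ be regular, and suppose $k\to\infty$ and $k/n\to0$. For both MAX and SUM,*

$$\mathbb P\big(G(X)>G(\eta)\big)-o_P(1)\le R_n(\eta)\le R(\eta)+o_P(1).$$

*In particular, if $\mathbb P(G(X)=G(\eta))=0$, then $R_n(\eta)\to R(\eta)$ in probability.*

Ties are excluded in [1] as well. Its optimality argument is for distributions that are not flat, and the uniformity of $R(X)$ on which it relies is equivalent to $G(X)$ having no atoms. The guarantees for the detector follow.

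**Corollary 2.** *Let $f_0$ and $k$ be as in Theorem 1, suppose $G(X)$ has no atoms, and let $\alpha\in(0,1)$. Draw $\eta$ independently of the training data.*

*(a) If $\eta\sim f_0$, then $R_n(\eta)$ converges in distribution to the uniform law on $[0,1]$. Hence the false alarm rate tends to $\alpha$.*

*(b) Under Equation 3, the power of SUM-LCS tends to the largest power of any detector with false alarm rate at most $\alpha$.*

Together these contain Theorem 4 and Corollary 5 of [1]. The mode of convergence is not specified there. The single-window results [5, 6] are almost sure, for $k$ of order $n^{2/5}$. Our argument also gives almost sure convergence, over a wider range of $k$.

**Proposition 3.** *If in addition $k/\log n\to\infty$, then the error terms in Theorem 1 tend to zero almost surely.*

Finally, the tie condition cannot be dropped, and almost sure convergence does not hold over the full range of $k$. So Theorem 4 of [1] cannot be read in either of these stronger ways.

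**Proposition 4.** *Take a single window with $D=m=1$. Both densities below satisfy the smoothness conditions of Sec. 2.*

*(a) Let $f_0$ be uniform on $[0,1]$ and $k/n\to0$. Then $R_n(\eta)$ fails to converge in probability to $R(\eta)$ for a set of $\eta$ of positive measure.*

*(b) Let $f_0(x)=\frac12+x$ on $[0,1]$ and $k=o(\log\log n)$. Then $R(\frac12)=\frac38$, but $\liminf_n R_n(\frac12)\le\frac14$ almost surely.*

### 5.1 Counting Errors vs. Concentration

There are two established ways to control $n$ dependent nearest neighbor distances.

**Concentration:** The proofs in [5, 6] modify the algorithm by splitting the sample. They analyze an auxiliary fixed-radius score by Taylor expansion and Chernoff bounds, and transfer the result to a specially chosen $k$. They then combine a covering of space by cones with McDiarmid's inequality. This gives an explicit tail bound, which we do not seek. However, its exponent has order $n/k^2$, so it tends to zero only when $k=o(\sqrt n)$. It also does not account for the normalizers $\lambda_v$, through which one training sample can affect every term of the rank.

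**Uniform convergence:** One could instead quote the uniform consistency theorem of Devroye and Wagner [13]. It assumes $k/\log n\to\infty$ and a uniformly continuous density on $\mathbb R^m$. Neither is available under the hypotheses of [1].

We only need *most* training samples to fall on the correct side of the threshold. The fraction that do not is nonnegative, so it is small as soon as its mean is small. Thus Theorem 1 follows from the inequalities of Markov and Chebyshev and the law of large numbers. No moment asymptotics for nearest neighbor distances are used.

## 6 Appendix

We take $n$ large enough that $2\le k<n$ and $n\psi\ge1$, so that $\lambda_v>0$ almost surely. Limits of random variables are in probability unless stated otherwise. They are taken in $[0,\infty]$ with the metric $\rho(a,b)=|\arctan a-\arctan b|$.

A statistic is *symmetric* if it is unchanged by reordering the training data. The functions $d_v(\cdot)$ and $G_n(\cdot)$ and the numbers $\lambda_v$ are symmetric.

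## 7 Proof of Theorem 1

The first lemma reduces a rank to the behavior of one training sample.

**Lemma 5.** *Let the function $H_n(\cdot)$ and the threshold $T_n$ be symmetric. Suppose $H_n(x^{(1)})\to h(x^{(1)})$ and $T_n\to t$, where $h$ and $t$ are nonrandom. Then $F_n=\frac1n\sum_i\mathbb I_{\{H_n(x^{(i)})\ge T_n\}}$ satisfies*

$$\mathbb P(h(X)>t)-o_P(1)\le F_n\le\mathbb P(h(X)\ge t)+o_P(1).$$

*Proof.* Call $i$ *misranked* if $h(x^{(i)})>t$ but $H_n(x^{(i)})<T_n$, or if $h(x^{(i)})<t$ but $H_n(x^{(i)})\ge T_n$. Let $M_n$ be the fraction of misranked indices. Then

$$\frac1n\sum_i\mathbb I_{\{h(x^{(i)})>t\}}-M_n\le F_n\le\frac1n\sum_i\mathbb I_{\{h(x^{(i)})\ge t\}}+M_n.\tag{4}$$

If index $1$ is misranked, then

$$0<\rho\big(h(x^{(1)}),t\big)\le\rho\big(H_n(x^{(1)}),h(x^{(1)})\big)+\rho(T_n,t).$$

The middle term does not depend on $n$ and the right side tends to zero, so the probability of this event tends to zero. By symmetry,

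$$\mathbb E M_n=\mathbb P(1\text{ is misranked})\to0 .$$

Hence $M_n\to0$ by Markov's inequality. Now apply the law of large numbers to the two averages in Equation 4. □

The second lemma treats that one sample. Fix $v$, and rescale the distances by setting

$$U_n(z)=\frac nk\operatorname{vol}B(0,d_v(z)),\qquad \Lambda_n=\frac nk\operatorname{vol}B(0,\lambda_v).$$

**Lemma 6.** *For $Z=\eta$ and for $Z=x^{(1)}$, we have $U_n(Z)\to1/p_v(Z)$.*

*Proof.* Condition on $Z=z$, a regular point, and fix $t\in(0,\infty)$. Let $N_n$ count the neighbors in the closed ball of volume $tk/n$ around $z_{\omega_v}$. Then $U_n(z)\le t$ if and only if $N_n\ge k$.

Apart from a contribution of at most one from $x^{(1)}$, the count is binomial with $n-1$ trials. Since $k/n\to0$, Equation 1 shows that the binomial mean $\mu_n$ satisfies $\mu_n/k\to tp_v(z)$. The variance is at most $\mu_n=O(k)$. Since $k\to\infty$, Chebyshev's inequality gives $N_n/k\to tp_v(z)$.

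So the conditional probability of $U_n(z)\le t$ tends to one if $t>1/p_v(z)$ and to zero if $t<1/p_v(z)$. This proves the claim given $Z$, and bounded convergence removes the conditioning. □

We now apply Lemma 5 twice.

**The normalizers.** Let $a>0$ not be an atom of $p_v(X)$. By the definition of $\lambda_v$,

$$\Lambda_n\ge\frac1a\quad\Longleftrightarrow\quad\frac1n\sum_i\mathbb I_{\{U_n(x^{(i)})\ge1/a\}}\ge\frac{\lfloor n\psi\rfloor}{n}.$$

By Lemma 6, we may apply Lemma 5 with $H_n=U_n$ and $T_n=1/a$. The average therefore tends to $\mathbb P(p_v(X)\le a)$. By Equation 2, this limit is below $\psi$ if $a<\xi_v$ and above $\psi$ if $a>\xi_v$. The permitted values of $a$ are dense, so $\Lambda_n\to1/\xi_v$.

**The score.** For $Z=\eta$ and for $Z=x^{(1)}$ we now have

$$\Big(\frac{d_v(Z)}{\lambda_v}\Big)^m=\frac{U_n(Z)}{\Lambda_n}\to\frac{\xi_v}{p_v(Z)}=\mathcal L_v(Z).$$

Taking the maximum or the sum over the finitely many $v$ gives $G_n(Z)\to G(Z)$. Lemma 5 with $H_n=G_n$ and $T_n=G_n(\eta)$ proves the theorem. □

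## 8 Proof of Corollary 2

Almost every point is regular. So Theorem 1 and bounded convergence give $R_n(\eta)\to R(\eta)$ whenever $\eta$ has a density. Since $G(X)$ has a continuous distribution function, $R(X)$ is uniform on $[0,1]$. This proves (a).

For (b), choose $t\ge0$ with $\mathbb P(G(X)\ge t)=\alpha$, and let $\pi^*=\mathbb I_{\{G\ge t\}}$. The set $\{G\ge t\}$ is contained in $\{R\le\alpha\}$, and both have nominal probability $\alpha$. Their difference and the set $\{R=\alpha\}$ are null under $f_0$, and hence under $f_1$. Therefore the power of SUM-LCS tends to $\int\pi^*f_1$.

It remains to recall the Neyman–Pearson argument. Every detector $\pi$ satisfies $(\pi^*-\pi)(G-t)\ge0$. If its false alarm rate is at most $\alpha$, then

$$\int(\pi^*-\pi)f_1=c\int(\pi^*-\pi)\,Gf_0\ge ct\int(\pi^*-\pi)f_0\ge0.\qquad\square$$

## 9 Proof of Proposition 3

It suffices to prove almost sure versions of the two lemmas, since the rest of Sec. 7 then applies along each sample path.

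For Lemma 6 we use Bernstein's inequality: a binomial variable with mean $\mu$ deviates from $\mu$ by $u$ or more with probability at most $2\exp\big(-u^2/(2\mu+2u/3)\big)$. With $u=\varepsilon k$ and $\mu=O(k)$, these bounds are summable because $k/\log n\to\infty$. The Borel–Cantelli lemma, applied for rational $t$ and $\varepsilon$, gives almost sure convergence.

For Lemma 5 we use the argument behind the dominated convergence theorem for conditional expectations of Blackwell and Dubins [14], also known as Hunt's lemma. Suppose the hypotheses hold almost surely. Then index $1$ is almost surely misranked for only finitely many $n$. So the event $A_j$ that it is misranked for some $n\ge j$ satisfies $\mathbb P(A_j)\to0$.

Let $\mathcal E_n$ be the $\sigma$-field of events in the infinite training sequence that are invariant under permutations of its first $n$ terms. By symmetry, for $n\ge j$,

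$$M_n=\mathbb P(1\text{ is misranked at stage }n\mid\mathcal E_n)\le\mathbb P(A_j\mid\mathcal E_n).$$

The $\mathcal E_n$ decrease, so Doob's maximal inequality gives $\mathbb P\big(\sup_n\mathbb P(A\mid\mathcal E_n)>\varepsilon\big)\le\mathbb P(A)/\varepsilon$ for every event $A$. Hence

$$\mathbb P\Big(\sup_{n\ge j}M_n>\varepsilon\Big)\le\frac{\mathbb P(A_j)}{\varepsilon}\to0 .$$

Thus $M_n\to0$ almost surely, and we apply the strong law of large numbers in Equation 4. □

## 10 Proof of Proposition 4

With one window the normalizer cancels, and $R_n$ ranks the distances $d(\cdot)$ themselves.

(a) Here $R=1$ on $(0,1)$. Draw $\eta\sim f_0$ independently, and let $d'$ be the $k$-th neighbor distance computed from $x^{(2)},\dots,x^{(n)}$. The function $d'$ is piecewise linear with slopes $\pm1$. So, given these samples, $d'(x^{(1)})$ and $d'(\eta)$ are independent with the same atomless law.

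We have $d(x^{(1)})\le d'(x^{(1)})$. Also $d(\eta)=d'(\eta)$ unless $x^{(1)}$ is among the $k$ nearest neighbors of $\eta$, which has probability $k/n$. Therefore

$$\mathbb E R_n(\eta)=\mathbb P\big(d(x^{(1)})\ge d(\eta)\big)\le\frac12+\frac kn .$$

Convergence to $R(\eta)$ for almost every $\eta$ would force this mean to tend to one.

(b) Here $R(\frac12)=\mathbb P(X\le\frac12)=\frac38$. Order the training samples as $y_1<\dots<y_n$. Then $d(y_i)\le y_{\min(i+k,n)}-y_{\max(i-k,1)}$. Each gap between consecutive samples occurs in at most $2k$ of these bounds, so $\sum_id(y_i)\le2k$. Hence at most $n/4$ of the distances exceed $8k/n$. It follows that $R_n(\frac12)\le\frac14$ whenever the interval

$$J_n=\Big[\frac12-\frac{8k}n,\ \frac12+\frac{8k}n\Big]$$

contains no training sample. For large $n$ this interval has probability $16k/n$.

Take $n_j=2^{j^2}$, so that the corresponding value $k_j$ of $k$ is $o(\log j)$. For large $j$, the samples with indices in $(n_{j-1},n_j]$ all miss $J_{n_j}$ with probability at least $e^{-17k_j}\ge1/j$. These events are independent, so almost surely infinitely many occur. The probability that an earlier sample lies in $J_{n_j}$ is at most $16k_j2^{1-2j}$, which is summable. Therefore, almost surely, $R_{n_j}(\frac12)\le\frac14$ for infinitely many $j$. □
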